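# Adaptive Subgradient Bounds Evaluated at the Optimum for Online Learning and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of AdaGrad are computed from the subgradients that AdaGrad itself encounters. For nonsmooth losses these can be far larger than the subgradients at the predictor being learned. We determine when the former can be replaced by the latter, with no smoothness assumption.

In adversarial linear prediction with arbitrary convex losses, the diagonal, block and full matrix bounds can all be attained with the comparator's subgradients, up to logarithmic factors and a necessary additive term. For general convex losses the replacement costs a factor $\sqrt d$, which is tight up to logarithms.

In stochastic optimization this factor disappears. On every convex body, one method using one subgradient per sample has error $O(W/\sqrt T)+\tilde O(d^4/T)$, where $W$ is the Gaussian width of the body under the unknown noise covariance at the optimum. The leading term is optimal up to an absolute constant for every body and every covariance.

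**Keywords:** subgradient methods, adaptivity, nonsmooth losses, noise at the optimum, chaining

## 1. Introduction

AdaGrad (Duchi, Hazan and Singer, 2011; see also McMahan and Streeter, 2010) was designed to fit the geometry of an optimization method to the data. Its regret is compared with the bound of the best proximal function for the observed subgradients. Those subgradients, however, are produced by the algorithm as much as by the data. A method that oscillates around a kink keeps receiving large subgradients, and so weakens its own benchmark.

The subgradients at the best predictor depend on the problem alone. For smooth losses, a standard inequality relates the two sequences. No such inequality holds for the hinge loss, which is the principal example of Duchi et al. This paper shows when adaptive bounds can nevertheless be evaluated at the best predictor, and at what cost.

### 1.1 The Benchmark

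Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. We write $C$ for absolute constants and put $L=\log(4dT)$. Losses are convex, and at each point of $\mathcal X$ they have a subgradient $g$ satisfying

$$|\langle g,x-y\rangle|\le\rho\qquad\text{for all }x,y\in\mathcal X. \tag{1}$$

The bound $\rho$ and the horizon $T$ are known.

In the online setting the learner plays $x_t\in\mathcal X$ and then sees the function $f_t$. Its regret against $u$ is $R_T(u)=\sum_t[f_t(x_t)-f_t(u)]$. Split the coordinates into blocks $x_{[1]},\dots,x_{[m]}$ and define

$$D=\max_i\max_{x,y\in\mathcal X}\|x_{[i]}-y_{[i]}\|_2,\qquad \Gamma(g_{1:T})=\sum_{i=1}^m\Big(\sum_{t=1}^T\|g_{t,[i]}\|_2^2\Big)^{1/2}.$$

With singleton blocks and $g_t\in\partial f_t(x_t)$, the quantity $\sqrt2D\Gamma$ is the diagonal AdaGrad bound. With larger blocks it is at most the corresponding block or full matrix bound, because $(\operatorname{tr}G)^{1/2}\le\operatorname{tr}(G^{1/2})$. Our benchmark is $D\Gamma$ with $g_t\in\partial f_t(u)$.

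### 1.2 Outline of Results

The cost of this benchmark is governed by the number of directions in which the subgradients of a single loss can point. If that number is at most $e^\kappa$, Theorem 5 gives, for all $u$ simultaneously,

$$R_T(u)\le CL^{3/2}\sqrt{\kappa+L}\;D\,\Gamma(g_{1:T})+C\rho(\kappa+dL),\qquad g_t\in\partial f_t(u).$$

Linear prediction has $\kappa=\log2$. A maximum of $k$ affine functions, such as the multiclass hinge loss, has $\kappa=\log k$ when $g_t$ is the gradient of an active piece. Proposition 12 shows that the factor $\sqrt\kappa$ and the term $\rho d$ are both necessary. Here is the case of linear prediction over a box.

**Corollary 1** *Let $\mathcal X=[-1,1]^d$ and $f_t(x)=\ell_t(\langle z_t,x\rangle)$ with $\ell_t$ convex. There is a deterministic learner such that, for all $u\in\mathcal X$ and all $\alpha_t\in\partial\ell_t(\langle z_t,u\rangle)$,*

$$R_T(u)\le CL^2\sum_{i=1}^d\Big(\sum_{t=1}^T\alpha_t^2z_{t,i}^2\Big)^{1/2}+C\rho dL.$$

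Our second result concerns independent samples and assumes no structure in the losses. For $M\succeq0$ and a standard Gaussian vector $Z$, let

$$w(K,M)=\mathbb E\max_{x\in K}\langle M^{1/2}Z,x\rangle.$$

Let $\Sigma_*$ be the covariance of the stochastic subgradient at the optimum. Theorem 8 gives a single-pass first-order method which, without knowing $\Sigma_*$, has expected error at most

$$C\,\frac{w(\mathcal X,\Sigma_*)}{\sqrt T}+C\rho\,\frac{d^4L^{3/2}}{T}.$$

Up to a constant, the first term is no larger than the mirror descent bound for any proximal function, Euclidean or not, computed from the subgradients at the optimum (Corollary 11). No method improves on it by more than a constant (Proposition 13).

Both theorems concern what is achievable with the given feedback. The online algorithm takes exponential time. The stochastic algorithm is analyzed with exact centroids and Gaussian integrals, and we do not claim that the power $d^4$ is optimal.

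### 1.3 Improvements and Motivating Examples

AdaGrad does not satisfy Corollary 1. On $[-1,1]^2$ take $f_t(x)=[1-\langle z_t,x\rangle]_+$ with $z_t=(1,-\operatorname{sign}x_{t,2})$, where $\operatorname{sign}0=1$. Then $-z_t\in\partial f_t(x_t)$ and $f_t(x_t)\ge|x_{t,2}|$. Given these subgradients, the diagonal update with stepsize $\eta$ satisfies

$$|x_{t,2}|+|x_{t+1,2}|\ge\min\{1,\eta/\sqrt t\}.$$

Its regret against $u=(1,0)$ is therefore $\Omega(\sqrt T)$. Zero is a subgradient of every loss at $u$, so Corollary 1 gives $O(\log T)$.

Next consider the hinge loss on binary features, with boundedly many features per example. Suppose that $u$ violates the margin on $N$ examples, and that feature $i$ has frequency $O(i^{-2})$ among them. Corollary 1 gives regret $\tilde O(\sqrt N+d)$. The AdaGrad bound may be of order $\sqrt T$, while the small-loss bound for exponential weights is $\tilde O(\sqrt{dN}+d)$. When $d^2\le N\ll T$, the new bound improves on both.

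Finally consider absolute loss regression. Suppose that $y=\langle z,x^*\rangle$, except that independent symmetric noise is added with probability $q$. At a generic point every subgradient is $\pm z$, whereas $\Sigma_*=q\,\mathbb Ezz^\top$. Evaluating the bound at the optimum multiplies its leading term by $\sqrt q$.

### 1.4 Related Work

For smooth losses, bounds in terms of the loss or noise at the optimum go back at least to Srebro et al. (2010) and Bach and Moulines (2011). The closest online result is that of Gao et al. (2026), who bound regret by the comparator's squared gradient norms under smoothness.

Without smoothness, Sakaue (2026) obtains minimax small-loss bounds, which cover the case where the comparator minimizes every loss. They measure loss values rather than subgradients. The bounds of MetaGrad (van Erven and Koolen, 2016) and ZigZag (Foster et al., 2017) use the derivatives at the learner's own predictions. Marsden et al. (2025) study noisy cutting planes for nonsmooth objectives, assuming a noise bound at every query point.

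The closest stochastic result is due to Carmon et al. (2024). They analyze empirical risk minimization by splitting each loss into its linear part at the optimum and a nonnegative remainder, and we use the same decomposition. Their lower-order term is $\tilde O(d/T)$, but it requires full access to every sampled function. Our method sees one subgradient of each.

Several of our tools are borrowed. Building covers from the mistakes of an online algorithm follows Zhang (2002), Ben-David et al. (2009) and Rakhlin et al. (2015). Section 2 combines algorithmic chaining (Cesa-Bianchi et al., 2017), the Prod update (Cesa-Bianchi et al., 2007) and weighted entropies (Chen et al., 2021). The sampling in Lemma 4 resembles online row sampling (Cohen et al., 2016). Section 4 uses cuts near the centroid (Bertsimas and Vempala, 2004) and Gaussian smoothing of dual averaging (Abernethy et al., 2014). The losses in Proposition 12(a) adapt a construction of Feldman (2016).

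## 2. Entropic Proximal Functions on Chains

We first reduce regret minimization to approximating the comparator's sequence of losses. Subtract a constant from each loss so that $\min_{\mathcal X}f_t=0$, and write $f(u)=(f_t(u))_{t\le T}\in[0,\rho]^T$.

A *forecaster* $\pi$ outputs a number $\pi_t\in[0,\rho]$ after seeing the data of rounds $1,\dots,t$. A finite set $U\subset\mathcal X$ *covers* $u$ if some $u'\in U$ has $\|f(u)-f(u')\|_\infty\le\rho/T$. By (1), a $1/T$-net of $\mathcal X$ in the norm with unit ball $\mathcal X-\mathcal X$ covers every $u$. There is such a net with $|U|\le(3T)^d$.

**Proposition 2** *Fix $\lambda\ge\log(4T)$, a finite set $U\subset\mathcal X$, and $J=\lceil\log_2(1+\lambda^{-1}\log|U|)\rceil$. Let $\mathcal P_0,\dots,\mathcal P_J$ be classes of forecasters with $\log|\mathcal P_j|\le3\cdot2^j\lambda$. There is a deterministic learner with the following property. If $U$ covers $u$, and $A\ge0$ satisfies*

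$$\|f(u)\|_2\le A+\frac\rho{\sqrt T},\qquad \min_{\pi\in\mathcal P_j}\|\pi-f(u)\|_2\le A2^{-j/2}+\frac\rho{\sqrt T}\quad(0\le j\le J), \tag{2}$$

*then $R_T(u)\le C(J+1)\sqrt\lambda\,A+C\rho(\lambda+\log|U|)$.*

The learner does not need to know $A$. It runs mirror descent over chains of increasingly accurate forecasters. The proof is in Appendix A.

## 3. Diagonal and Block Proximal Functions

We now construct forecasters satisfying (2). Suppose that each $f_t$ is revealed together with a list $\mathcal Z_t$ of at most $e^\kappa$ vectors. Call $g_{1:T}$ *admissible at $u$* if each $g_t$ is a nonnegative multiple of a vector in $\mathcal Z_t$ and

$$f_t(u)-f_t(y)\le\langle g_t,u-y\rangle+\rho/T\qquad\text{for all }y\in\mathcal X. \tag{3}$$

Rescale so that $D=1$.

Imagine an adaptive method advised by a teacher who knows $u$. We show that a few instructions let the method predict $f(u)$ accurately. The learner can then enumerate all short lists of instructions.

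The state of the method is a point $x\in\mathcal X$ and a vector $a$ of positive block weights. Put

$$\|v\|_a^2=\sum_ia_i\|v_{[i]}\|_2^2,\qquad N=\{y\in\mathcal X:\|y-x\|_a\le1\},$$

$$V_a=\{v:\|v\|_a\le1,\ \max_i\|v_{[i]}\|_2\le1\},\qquad \delta_a(g)=\max_{v\in V_a}\langle g,v\rangle.$$

The set $V_a$ is symmetric and contains $N-x$. A *program* is a list of instructions, each tagged with a round. Instructions name vectors in $\mathcal Z_t$ by their index, invalid indices are ignored, and ties are broken by a fixed rule.

---

**Figure 1: The forecaster defined by a program**

INITIALIZE $x$ to a fixed point of $\mathcal X$ and $a_i=1/m$.

FOR $t=1$ to $T$, execute in order the instructions tagged $t$. They are of two kinds.

- MOVE$(h)$, where $h=f_t$ or $h=-\langle z,\cdot\rangle$ with $z\in\mathcal Z_t$: replace $x$ by a minimizer of $h$ over $N$.
- GROW$(z,q)$, where $z\in\mathcal Z_t$ and $q\in\{0,\rho/T,\dots,\rho\}$: take $v\in V_a$ maximizing $\langle z,v\rangle$, and replace each $a_i$ by $a_i(1+\|v_{[i]}\|_2^2)$.

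OUTPUT for round $t$ the value $q$ of its last GROW if it has one, and $\min_Nf_t$ otherwise.

---

**Lemma 3** *If $h(u)<\min_Nh$, then MOVE$(h)$ decreases $\|x-u\|_a^2$ by at least $1$.*

**Proof** Let $x'$ be the new point and let $Y=\{y\in\mathcal X:h(y)\le h(x')\}$. This is a convex set containing $u$. If some $y\in Y$ had $\|y-x\|_a<1$, a small step from $y$ toward $u$ would stay in $N$ and bring $h$ below $h(x')$. Hence $x'$ is the projection of $x$ onto $Y$, and it lies at distance $1$ from $x$. The Pythagorean inequality gives the claim. ■

**Lemma 4** *Let $g_{1:T}$ be admissible at $u$, and put $\Gamma=\Gamma(g_{1:T})$ and $\Lambda=\log_2(m(T+1))$. For every integer $k\ge1$, some program with at most $3k$ instructions has output $\pi$ satisfying*

$$\|\pi-f(u)\|_2\le4\Gamma\sqrt{\Lambda/k}+\rho/\sqrt T.$$

**Proof** We first choose the set $S$ of rounds that contain a GROW. The weights do not depend on the MOVE instructions. Let $\delta_t=\delta_a(g_t)$, computed with the weights at the start of round $t$.

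If $\Gamma=0$, take $S$ empty. Otherwise put $\theta=2\sqrt\Lambda\,\Gamma/k$, and include round $t$ in $S$ with conditional probability $p_t=\min\{1,\delta_t^2/\theta^2\}$. For $t\in S$, execute GROW with the direction of $g_t$ and a value $q$ within $\rho/T$ of $f_t(u)$. The vector $v_t$ used by this instruction satisfies $\langle g_t,v_t\rangle=\delta_t\ge\theta\sqrt{p_t}$.

Each GROW increases $\sum_ia_i$ by at most $1$, so no weight exceeds $T+1$. Since $1+y\ge2^y$ on $[0,1]$, it follows that $\sum_{t\in S}\|v_{t,[i]}\|_2^2\le\Lambda$ for every block. By the Cauchy–Schwarz inequality,

$$\theta|S|\le\sum_{t\in S}\frac{\langle g_t,v_t\rangle}{\sqrt{p_t}}\le\sqrt\Lambda\sum_{i=1}^m\Big(\sum_{t\in S}\frac{\|g_{t,[i]}\|_2^2}{p_t}\Big)^{1/2}.$$

Jensen's inequality gives $\mathbb E|S|\le\sqrt\Lambda\,\Gamma/\theta=k/2$. For $t\notin S$ we have $\delta_t^2=\theta^2p_t$, and $\mathbb E\sum_tp_t=\mathbb E|S|$. Thus $|S|+\theta^{-2}\sum_{t\notin S}\delta_t^2$ has expectation at most $k$. Fix an outcome with

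$$|S|\le k,\qquad\sum_{t\notin S}\delta_t^2\le4\Lambda\Gamma^2/k. \tag{4}$$

In each round $t\notin S$, execute MOVE$(f_t)$ or MOVE$(-\langle z,\cdot\rangle)$, with $z$ the direction of $g_t$, for as long as either satisfies the hypothesis of Lemma 3. The quantity $\|x-u\|_a^2$ is initially at most $1$. Because $D=1$, each GROW raises it by at most $1$. There are therefore at most $k+1$ MOVE instructions, and at most $3k$ instructions in all.

When the moves of round $t$ end, let $y\in N$ minimize $f_t$ and let $y'\in N$ maximize $\langle g_t,\cdot\rangle$. Since neither move applies, $f_t(y)\le f_t(u)$ and $\langle g_t,u\rangle\le\langle g_t,y'\rangle$. By (3),

$$0\le f_t(u)-\pi_t\le\langle g_t,y'-y\rangle+\rho/T\le2\delta_t+\rho/T.$$

On rounds in $S$ the error is at most $\rho/T$. Now apply (4). ■

Counting a blank, there are at most $e^\kappa(T+2)^2$ tagged instructions. Take $\lambda=\kappa+2\log(T+2)$, and let $\mathcal P_j$ consist of the programs of length at most $3\cdot2^j$. Then $\log|\mathcal P_j|\le3\cdot2^j\lambda$.

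Applying (3) to a minimizer of $f_t$ gives $f_t(u)\le\sum_i\|g_{t,[i]}\|_2+\rho/T$. By Minkowski's inequality, $\|f(u)\|_2\le\Gamma+\rho/\sqrt T$. Together with Lemma 4, this verifies (2) with $A=4\sqrt\Lambda\,\Gamma$. Proposition 2 now yields our first main theorem.

**Theorem 5** *Let $U\subset\mathcal X$ be finite, let $\lambda=\kappa+2\log(T+2)$, and let $\Lambda=\log_2(m(T+1))$. There is a deterministic learner such that, for every $u$ covered by $U$ and every $g_{1:T}$ admissible at $u$,*

$$R_T(u)\le C\log\Big(2+\frac{\log|U|}\lambda\Big)\sqrt{\lambda\Lambda}\;D\,\Gamma(g_{1:T})+C\rho(\lambda+\log|U|).$$

Taking $U$ to be the net of Section 2 gives the bound in Section 1.2. The choice $\mathcal Z_t=\{z_t,-z_t\}$ gives Corollary 1.

If at most $d_0$ distinct features occur and $d_0$ is known, we may instead let $U$ consist of the grid points of the box with at most $d_0$ nonzero coordinates. This replaces $\rho dL$ by $\rho d_0L$ in Corollary 1.

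**Corollary 6** *Suppose that each $f_t$ is convex and $G$-Lipschitz on $\mathbb R^d$ and depends on at most $s\le d$ linear forms. Put $\rho=G\operatorname{diam}_2\mathcal X$. There is a learner such that, for all $u$ and all $g_t\in\partial f_t(u)$,*

$$R_T(u)\le CL^2\big(\sqrt s\,D\,\Gamma(g_{1:T})+\rho d\big).$$

**Proof** Let $\mathcal Z_t$ be a $1/(T\sqrt d)$-net of the unit sphere in the span of the forms, so that $\kappa\le CsL$. Rounding the direction of $g_t$ to this net gives a vector satisfying (3). The rounding changes $\Gamma$ by at most $G$, and $DG\le\rho$. ■

The case $s=d$ covers arbitrary convex Lipschitz losses. The construction also accommodates non-Euclidean proximal functions.

**Corollary 7** *Let $\psi$ be differentiable and $1$-strongly convex for a norm $\|\cdot\|$. Suppose that its Bregman divergence satisfies $B_\psi(\cdot,x_0)\le R^2$ on $\mathcal X$ for some $x_0\in\mathcal X$. Then Theorem 5 holds with $R(\sum_t\|g_t\|_*^2)^{1/2}$ in place of $\sqrt\Lambda\,D\Gamma$.*

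**Proof** Start at $x_0$, use no GROW instructions, and take $N=\{y\in\mathcal X:B_\psi(y,x)\le R^2/k\}$. By the proof of Lemma 3, each move is a Bregman projection that decreases $B_\psi(u,x)$ by at least $R^2/k$. So there are at most $k$ moves. The diameters of $N$ and $\mathcal X$ are at most $3R/\sqrt k$ and $3R$, which gives (2). ■

## 4. Stochastic Optimization on Arbitrary Domains

Let $F(x)=\mathbb Ef(x;\xi)$ have minimizer $x^*$ on $\mathcal X$, and write $\Delta(x)=F(x)-F(x^*)$. A query $x\in\mathcal X$ draws a fresh sample $\xi$. It returns only a subgradient $g(x;\xi)$ of $f(\cdot;\xi)$, which satisfies (1).

Let $g^*(\xi)$ be any measurable choice of subgradients at $x^*$ that satisfies (1) and the first-order optimality condition

$$\langle\mathbb Eg^*,x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X.$$

The oracle need never return these vectors. Put $\Sigma_*=\operatorname{Cov}(g^*)$ and $W=w(\mathcal X,\Sigma_*)$.

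The algorithm first cuts away parts of the domain until the noise in excess of $g^*$ is small relative to what remains. It then runs dual averaging, smoothed by an estimated covariance.

A convex body $K$ is *isotropic* if its uniform distribution has mean $0$ and covariance $I$. Whenever we change coordinates, subgradients are transformed accordingly, so widths are unaffected. We normalize $\rho=1$. The absolute constant $C_1\ge2$ is fixed in the proof of Lemma 10.

---

**Figure 2: Localization followed by smoothed dual averaging**

SET $b=\lfloor T/(500dL^2)\rfloor$ and $\omega_0=10^8C_1d^{7/2}\sqrt{L/b}$.

INITIALIZE $K=\mathcal X$ and $\omega=\omega_0+2d$.

FOR each of $\lceil4L\rceil$ stages:

1. Except in the first stage, replace $\omega$ by $\omega_0+2w(K,M)+\omega/8$.
2. Set $s=C_1\omega\sqrt{L/b}$ and $\nu=10^{-4}\omega^2/d^3$.
3. Repeat the following probe until $\lceil20L\rceil$ consecutive probes make no cut.
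   - Change coordinates so that $K$ is isotropic.
   - Draw $\theta$ uniformly from $\{\pm1/(10\sqrt d)\}^d$, and let $\bar g$ be the average of $b$ queries at $\theta$.
   - If $\|\bar g\|_2\ge10s$, replace $K$ by $\{y\in K:\langle\bar g,y-\theta\rangle\le s\}$.
4. Let $M$ be $\nu I$ plus the average of $gg^\top$ over $b$ queries at $0$.

(If $b=0$, or if these stages would exceed $T/2$ queries, return any point of $\mathcal X$.)

SET $n=\lfloor T/2\rfloor$, $\eta=d^2/(\omega\sqrt n)$ and $q_0=0$.

FOR $t=1$ to $n$, with $\Pi_K$ the Euclidean projection,

$$x_t=\mathbb E_Z\,\Pi_K\big(\eta(q_{t-1}+\sqrt nM^{1/2}Z)\big),\qquad q_t=q_{t-1}-g(x_t;\xi_t).$$

RETURN $\hat x=\frac1n\sum_tx_t$.

---

**Theorem 8** *The algorithm of Figure 2 makes at most $T$ queries and satisfies*

$$\mathbb E\Delta(\hat x)\le C\,\frac{w(\mathcal X,\Sigma_*)}{\sqrt T}+C\rho\,\frac{d^4L^{3/2}}T.$$

**Proof** Since $\Delta\le1$, we may assume that $T\ge Cd^4$. Then $b\ge64L$.

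We use two facts about an isotropic body $K$.

- It contains the unit ball and lies in the ball of radius $d+1\le2d$ (Kannan et al., 1995).
- For a unit vector $v$, the halfspace $\langle v,y\rangle>1/5$ contains at least a fraction $1/e-1/5>1/6$ of its volume. This follows from Grünbaum (1960) and the fact that an isotropic log-concave density on the line is at most $1$ (Lovász and Vempala, 2007).

The width $w(K,M)$ is monotone in both arguments and subadditive in $M$. For isotropic $K$ and $x,y\in K$,

$$w(K,M)\le2d\sqrt{\operatorname{tr}M},\qquad \langle x-y,M(x-y)\rangle\le2\pi\,w(K,M)^2. \tag{5}$$

The second inequality comes from restricting the maximum to $\{x,y\}$.

Put $\zeta=g^*-\mathbb Eg^*$. Suppressing $\xi$, define

$$\beta(x)=f(x)-f(x^*)-\langle\zeta,x-x^*\rangle,\qquad h(x)=g(x)-\zeta.$$

Optimality gives $\beta\ge0$ on $\mathcal X$, and $\mathbb E\beta=\Delta$. The vector $h(x)$ is a subgradient of $\beta$, so

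$$\beta(x)\le\langle h(x),x-x^*\rangle\le3.$$

In isotropic coordinates for any $K\subseteq\mathcal X$, condition (1) gives $\|g\|_2\le1/2$, $\|g^*\|_2\le1/2$ and $\|h\|_2\le3/2$.

Write $H(x)=\mathbb Eh(x)h(x)^\top$. The next lemma replaces smoothness. It bounds the excess noise at any point by the linearized regret of that point against the centroid.

**Lemma 9** *Let $K\subseteq\mathcal X$ be isotropic. Suppose that $\Delta(\theta)\le\varepsilon$ for at least nine tenths of the possible probe points. Then, for every $x\in\mathcal X$,*

$$\operatorname{tr}H(x)\le60\sqrt d\,\big(2\varepsilon+\langle\mathbb Eg(x),x\rangle\big).$$

**Proof** Let $\Theta$ be the set of probes for which both $\Delta(\theta)$ and $\Delta(-\theta)$ are at most $\varepsilon$. It has probability at least $4/5$. Khintchine's inequality with constant $2^{-1/2}$ (Szarek, 1976) and the Cauchy–Schwarz inequality give, for every $v$,

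$$\mathbb E\big[|\langle v,\theta\rangle|\,\big|\,\Theta\big]\ge\big(2^{-1/2}-5^{-1/2}\big)\frac{\|v\|_2}{10\sqrt d}\ge\frac{\|v\|_2}{40\sqrt d}.$$

The subgradient inequalities at $\pm\theta$, together with $\beta\ge0$, give

$$|\langle h(x),\theta\rangle|\le\beta(\theta)+\beta(-\theta)+\langle h(x),x\rangle.$$

Average over $\Theta$ and $\xi$, and use $\|h\|_2^2\le\frac32\|h\|_2$. ▲

In each stage put $\varepsilon=45ds$. Because $\omega\ge\omega_0$,

$$d^{5/2}\varepsilon\le10^{-6}\omega^2. \tag{6}$$

**Lemma 10** *With probability at least $1-C/T$, all stages finish within $T/2$ queries, and at the end:*

- *$x^*\in K$, and the hypothesis of Lemma 9 holds;*
- *$\mathbb Eg(0)g(0)^\top\preceq2M$;*
- *$\omega+w(K,M)\le C(\omega_0+W)$.*

We prove Lemma 10 in Appendix B. Condition on its event, and define

$$\Phi(q)=\mathbb E_Z\max_{y\in K}\Big\{\langle q+\sqrt nM^{1/2}Z,y\rangle-\frac{\|y\|_2^2}{2\eta}\Big\}.$$

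This function is smooth, $x_t=\nabla\Phi(q_{t-1})$, and $0\preceq\nabla^2\Phi\preceq\eta I$. The maximizer lies in $K$, so Gaussian integration by parts gives

$$\operatorname{tr}(M\nabla^2\Phi)\le w(K,M)/\sqrt n.$$

We also need a third derivative. For $g$ satisfying (1), the map $r\mapsto\langle g,\nabla\Phi(q-rg)\rangle$ is the mean of a function bounded by $1$ under a shifted Gaussian of covariance $nM$. Differentiating the density twice bounds its second derivative by $\mathbb E|Z_1^2-1|\,\langle g,(nM)^{-1}g\rangle$. Since $\mathbb E|Z_1^2-1|<1$,

$$\Phi(q-g)\le\Phi(q)-\langle g,\nabla\Phi(q)\rangle+\frac12\langle g,\nabla^2\Phi(q)g\rangle+\frac{\langle g,M^{-1}g\rangle}{6n}. \tag{7}$$

Write $g_t=g(x_t;\xi_t)$. Since $g(x)=g(0)-h(0)+h(x)$, conditionally on the past we have

$$\mathbb Eg_tg_t^\top\preceq6M+3H(0)+3H(x_t).$$

Also $\omega\sqrt n\ge10^8d^{7/2}$, which implies $1/(n\nu)\le\eta$. The conditional expectation of the last two terms of (7) is therefore at most

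$$\frac{3w(K,M)}{\sqrt n}+\frac dn+2\eta\operatorname{tr}\big(H(0)+H(x_t)\big).$$

Let $\mathcal R=\max_{y\in K}\mathbb E\sum_t\langle g_t,x_t-y\rangle$. We have $\Phi(0)\le\sqrt n\,w(K,M)$, and $\Phi(q_n)\ge\langle q_n,y\rangle-2d^2/\eta$ for $y\in K$. Sum (7) over $t$ and apply Lemma 9. Since $0\in K$,

$$\mathcal R\le\frac{2d^2}\eta+4\sqrt n\,w(K,M)+d+120\eta\sqrt d\,(4n\varepsilon+\mathcal R).$$

Here $120\eta\sqrt d\le1/2$ and $d\le\omega\sqrt n$. By (6), $480\eta\sqrt d\,n\varepsilon\le\omega\sqrt n$. Consequently

$$\mathcal R\le8\sqrt n\,\big(\omega+w(K,M)\big).$$

Since $x^*\in K$, convexity gives $\mathbb E\Delta(\hat x)\le\mathcal R/n\le C(W+\omega_0)/\sqrt T$. The failure event of Lemma 10 contributes at most $C/T$. Substituting $\omega_0$ completes the proof. ■

On the box, $W=\sqrt{2/\pi}\sum_i\sqrt{(\Sigma_*)_{ii}}$, which is the diagonal AdaGrad expression for the noise at the optimum. The same method competes with every other geometry as well.

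**Corollary 11** *Theorem 8 holds with $w(\mathcal X,\Sigma_*)$ replaced by the infimum of $R\sqrt{\mathbb E\|g^*\|_*^2}$ over all norms, proximal functions and radii $R$ as in Corollary 7.*

**Proof** Let $S_k$ be the sum of $k$ independent, randomly signed copies of $g^*$. Every learner has expected regret $\mathbb E\max_{x\in\mathcal X}\langle S_k,x\rangle$ on these linear losses. The mirror descent bound shows that this is at most $R\sqrt{2k\,\mathbb E\|g^*\|_*^2}$. Divide by $\sqrt k$, apply the central limit theorem, and use $\Sigma_*\preceq\mathbb Eg^*g^{*\top}$. ■

## 5. Lower Bounds

The main term of Corollary 1 is necessary for every feature sequence, up to logarithms. Linear losses with independent random signs force expected regret at least $\Gamma/\sqrt2$, by Khintchine's inequality. We now treat the other two costs in Theorem 5.

**Proposition 12** *Let $\mathcal X=[-1,1]^d$ with singleton blocks, and let $T$ be a multiple of $d$.*

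*(a) There is a random loss sequence with $\rho=8$ and $\kappa\le d+1$, and a comparator $u$ depending on it, such that every learner has $\mathbb ER_T(u)\ge\sqrt{dT/8}$. Yet $u$ has subgradients with $D\Gamma=8\sqrt T$.*

*(b) There is a random sequence of linear prediction losses with $\rho=2$, and a comparator $u$ minimizing all of them, such that every learner has $\mathbb ER_T(u)\ge d$.*

**Proof** (a) Let $V\subseteq\{\pm1\}^d$ be maximal subject to $\langle v,v'\rangle\le d/2$ for distinct members. By maximality, every sign vector $\tau$ has some $v(\tau)\in V$ with $\langle\tau,v(\tau)\rangle\ge d/2$. Let $i_t$ cycle through the coordinates, let $\sigma_t$ be independent random signs, and put

$$f_t(x)=\max\Big\{\sigma_tx_{i_t},\ \max_{v\in V}\big[\sigma_tv_{i_t}+4(\langle v,x\rangle/d-1)\big]\Big\}.$$

At $u\in V$, every piece with $v\ne u$ is at most $-1$. Thus $f_t(u)=\sigma_tu_{i_t}$, and $4u/d$ is a subgradient. These subgradients give $D\Gamma=8\sqrt T$.

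Since $f_t(x)\ge\sigma_tx_{i_t}$, the learner's expected loss is nonnegative. Let $Y_i=\sum_{t:i_t=i}\sigma_t$ and $\tau_i=-\operatorname{sign}Y_i$, with ties broken at random. Take $u=v(\tau)$. The magnitudes $|Y_i|$ are identically distributed and independent of $\tau$, so

$$-\mathbb E\sum_tf_t(u)=\mathbb E|Y_1|\;\mathbb E\langle\tau,v(\tau)\rangle\ge\sqrt{\frac T{2d}}\cdot\frac d2.$$

(b) For $t\le d$, let $f_t(x)$ be the distance from the $t$th coordinate of $x$ to $\sigma_t$. Let later losses be zero. The learner's expected loss is $d$, while $u=(\sigma_1,\dots,\sigma_d)$ has no loss. ■

Part (a) rules out a leading factor $o(\sqrt\kappa)$, whatever additive term of order $o(\sqrt T)$ is allowed. Adding unused coordinates extends it to $d\gg\kappa$. In particular, Theorem 8 cannot be obtained by converting an adversarial regret bound of the same form.

**Proposition 13** *Let $P$ be a symmetric distribution on vectors satisfying (1), with covariance $\Sigma$. For every method there are linear problems, one for each $T$, whose gradients lie in the support of $P$ and whose covariances tend to $\Sigma$, such that*

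$$\mathbb E\Delta(\hat x)\ge\big(\tfrac14-o(1)\big)\,w(\mathcal X,\Sigma)/\sqrt T.$$

**Proof** Draw $z_1,\dots,z_{4T}$ independently from $P$, and let the gradient be uniform on this list. Put $a_k=\mathbb E\max_{x\in\mathcal X}\langle z_1+\dots+z_k,x\rangle$. This sequence is nondecreasing, and $a_k/\sqrt k\to w(\mathcal X,\Sigma)$ by the central limit theorem.

The expected optimal value is $-a_{4T}/(4T)$. Even if the method is shown the sampled indices, it sees at most $T$ entries, and the others have conditional mean zero. Its expected objective value is therefore at least $-a_T/(4T)$. This proves the bound on average over the list.

By Hoeffding's inequality, lists whose covariance differs from $\Sigma$ by more than $T^{-1/4}$ have probability $o(1/T)$, so they can be discarded. ■

## 6. Conclusions

Adaptive bounds can be evaluated at the optimum without smoothness. Against an adversary, the cost is the square root of the logarithm of the number of subgradient directions of a loss, up to factors logarithmic in $d$ and $T$. For independent samples, the cost in the leading term is a constant, on every domain and against every proximal function.

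Two questions remain. We do not know whether Corollary 1 can be achieved in polynomial time. We also do not know the right lower-order term in Theorem 8, and in particular whether one subgradient per sample can match the $d/T$ term of empirical risk minimization.

## Appendix A. Proof of Proposition 2

Let $\mathcal P_{-1}$ contain only the zero forecaster. Let $\mathcal P_{J+1}=U$, where $u'$ outputs $f_t(u')$. The size bound of the proposition also holds for $j=J+1$.

A *path* consists of an index $r\in\{0,\dots,\lceil\log_2T\rceil\}$ and one forecaster $\pi^j$ from each class. Its *edges* are the tuples $e=(r,j,\pi^{j-1},\pi^j)$ for $0\le j\le J+1$. Give each edge the loss and stepsize

$$c_{t,e}=\pi_t^j-\pi_t^{j-1},\qquad\eta_e=\frac1{\rho(2+2^{r-j})}.$$

Thus $|\eta_ec_{t,e}|\le1/2$.

Let $\mathcal W$ be the convex hull of the edge indicator vectors of paths. Let $p_1\in\mathcal W$ be the mean indicator when $r$ has probability proportional to $2^{-r}$ and the forecasters are independent and uniform. We use the weighted relative entropy

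$$B(p,p')=\sum_e\eta_e^{-1}\Big(p_e\log\frac{p_e}{p'_e}-p_e+p'_e\Big).$$

In round $t$, play the average of the points of $U$ under the weights that $p_t$ gives to the last edges. Then set

$$\tilde p_e=p_{t,e}(1-\eta_ec_{t,e}),\qquad p_{t+1}=\operatorname*{argmin}_{p\in\mathcal W}B(p,\tilde p).$$

Edge losses telescope along each path. By convexity of $f_t$, we therefore have $f_t(x_t)\le\langle p_t,c_t\rangle$.

Let $p^*$ be the indicator of a path. The Pythagorean inequality, together with $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, gives

$$B(p^*,p_t)-B(p^*,p_{t+1})\ge\langle p_t-p^*,c_t\rangle-\sum_ep^*_e\eta_ec_{t,e}^2.$$

Choose the forecasters supplied by (2), followed by a point of $U$ that covers $u$. Summing over $t$,

$$R_T(u)\le\rho+\sum_e\frac{p_{1,e}}{\eta_e}+\sum_{e\in\text{path}}\Big[\frac1{\eta_e}\log\frac1{p_{1,e}}+\eta_e\sum_tc_{t,e}^2\Big]. \tag{8}$$

The first sum is at most

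$$\rho\sum_{r,j}2^{-r}(2+2^{r-j})\le C\rho(J+\lambda).$$

For the path's edge at level $j$, the size bounds and the triangle inequality give

$$\log\frac1{p_{1,e}}\le(r+1)\log2+\tfrac92\,2^j\lambda\le6\cdot2^j\lambda,\qquad\sum_tc_{t,e}^2\le12A^22^{-j}+\frac{8\rho^2}T.$$

With $\gamma=2^r\rho$, the corresponding bracket in (8) is at most

$$12\rho2^j\lambda+6\gamma\lambda+12A^2/\gamma+4\rho.$$

If $A/\sqrt\lambda>\rho T$, the proposition is trivial. Otherwise choose the least $r$ with $\gamma\ge A/\sqrt\lambda$, so that $\gamma\le\rho+2A/\sqrt\lambda$. Sum over $j$ and use $2^J\lambda\le2(\lambda+\log|U|)$. ■

## Appendix B. Proof of Lemma 10

We maintain the invariant

$$x^*+(\mathcal X-x^*)/T\subseteq K,\qquad w(K,\Sigma_*)\le\omega. \tag{9}$$

It holds initially by (5). Each probability statement below is conditional on a past in which all earlier statements held. Each fails with probability at most $2T^{-2}$, and there are at most $3T$ of them.

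*Cuts.* At a probe $\theta$, the quantity $\langle\bar g,\theta-x^*\rangle$ is the sum of two averages of $b$ independent terms. The terms $\langle\zeta,\theta-x^*\rangle$ are centered and bounded by $2$, and have variance at most $2\pi\omega^2$ by (5) and (9). The terms $\langle h(\theta),\theta-x^*\rangle$ lie in $[0,3]$ and have mean at least $\Delta(\theta)$.

Apply Bernstein's inequality to the first average and the multiplicative Chernoff bound to the second. Since $\omega\ge\sqrt{L/b}$, a sufficiently large absolute constant $C_1$ gives

$$\langle\bar g,\theta-x^*\rangle\ge\Delta(\theta)/2-s/2. \tag{10}$$

As $s\ge2/T$, inequalities (1) and (10) show that a cut preserves the inclusion in (9). A cut cannot increase the width.

Each cut removes all $y$ with $\langle\bar g,y\rangle>\|\bar g\|_2/5$, and hence at least a sixth of the volume. By (9), the volume stays at least $T^{-d}\operatorname{vol}\mathcal X$. There are therefore at most $6dL$ cuts over all stages. The number of batches is at most

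$$(6dL+\lceil4L\rceil)\lceil20L\rceil+\lceil4L\rceil\le250dL^2,$$

so the stages use at most $T/2$ queries.

*End of a stage.* If a probe makes no cut, then (10) gives

$$\Delta(\theta)\le s+20s\,(d+1.1)\le\varepsilon.$$

Suppose that more than a tenth of the probe points of the current body have $\Delta>\varepsilon$. The probability that its first $\lceil20L\rceil$ probes in this stage all miss them is at most $0.9^{20L}\le T^{-2}$. Thus the hypothesis of Lemma 9 holds when the stage ends. By (6),

$$\operatorname{tr}H(0)\le120\sqrt d\,\varepsilon\le1.2\cdot10^{-4}\,\omega^2/d^2. \tag{11}$$

*Covariance.* Let $Q=\mathbb Eg(0)g(0)^\top$. The matrices

$$(Q+\nu I)^{-1/2}(gg^\top+\nu I)(Q+\nu I)^{-1/2}$$

are positive semidefinite, have mean $I$, and have norm at most $1+1/\nu$. By the matrix Chernoff inequality (Tropp, 2012), their average has spectrum in $[1/2,2]$ except with probability at most $2d\exp(-b/(8+8/\nu))$. This is at most $T^{-2}$, because $b$ and $b\nu$ are both at least $64L$. Hence

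$$\tfrac12(Q+\nu I)\preceq M\preceq2(Q+\nu I).$$

Since $g(0)=\zeta+h(0)$, it follows that

$$\Sigma_*\preceq4M+2H(0),\qquad M\preceq4\Sigma_*+4H(0)+2\nu I.$$

By (5), (11) and the choice of $\nu$, both $w(K,4H(0))$ and $w(K,2\nu I)$ are at most $\omega/16$. Therefore

$$w(K,\Sigma_*)\le2w(K,M)+\omega/8,\qquad w(K,M)\le2W+\omega/8.$$

The first inequality shows that the next value of $\omega$ preserves (9). The second shows that this value is at most $\omega_0+4W+\frac38\omega$. Starting from $\omega_0+2d$, the recursion gives $\omega\le C(\omega_0+W)$ in the last stage. The second inequality then bounds $w(K,M)$ as well. ■
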